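# Gradient Descent on Logistic Regression: How Large a Step-Size Does the Sphere Allow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On non-separable logistic regression, gradient descent can cycle below the local stability threshold $2/\lambda^*$, even when every example has unit norm. We ask how much of the locally stable range normalization does make safe, and answer this in every fixed dimension as $\lambda^*\to0$. For unit-norm data, every step size up to $\frac1{100}\theta^{-2/3}$ converges from every initialization, where $\theta$ is the trace of the Hessian at the solution. This is sharp up to a constant factor in each dimension $d\ge3$, where we construct stable cycles at step sizes of order $(\lambda^*)^{-2/3}$. The circle is different: there the safe step size is asymptotic to $(\ln\ln\frac1{\lambda^*})^2/(\lambda^*\ln\frac1{\lambda^*})$. Consequently, a cycle at step size $\gamma/\lambda^*$ takes $\gamma^{-3+o(1)}$ examples in three dimensions, but exponentially many in two. The positive result extends to all data in the unit ball, with the optimal loss in place of the trace.

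## 1 Introduction

Logistic regression is among the simplest problems on which large step-sizes can be studied rigorously. After absorbing the labels into the examples $x_1,\dots,x_n\in\mathbb R^d$, the objective and the Gradient Descent (GD) iteration are

$$\mathcal L(w)=\frac1n\sum_{i=1}^n\ln\big(1+e^{-x_i^\top w}\big),\qquad w_{t+1}=T(w_t):=w_t-\eta\nabla\mathcal L(w_t).$$

Classical theory guarantees convergence for $\eta<2/L$, where $L$ is the smoothness constant (Nesterov, 2018). On separable data the loss tends to zero for every $\eta$ (Wu et al., 2023, 2024).

We call a dataset *non-separable* if $\mathcal L$ has a unique minimizer $w^*$. This point is locally attracting when $\eta=\gamma/\lambda^*$ with $\gamma<2$, where $\lambda^*=\lambda_{\max}(\nabla^2\mathcal L(w^*))$. Meng et al. (2024) showed that a few very long examples can nevertheless trap GD in a cycle, however small $\gamma$ is. Meng et al. (2025) therefore studied *spherical* data, with $\|x_i\|=1$ for all $i$. They proved global convergence for all $\gamma<2$ when $d=1$. They also found a cycle on the circle at $\gamma\approx1.88$, and cycles for every $\gamma$ in a dimension that depends on $\gamma$.

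So normalization does not secure the whole locally stable range. But that range is long when $\lambda^*$ is small, and these counterexamples do not say how much of it survives. Our question is: *in a given dimension, what is the largest step size that is safe for all spherical data with a given curvature at the solution?*

Formally, let $\eta_d(\lambda)$ be the infimum of the step sizes at which GD fails to converge to $w^*$, from some initialization, on some non-separable spherical dataset in $\mathbb R^d$ with $\lambda^*\le\lambda$. To our knowledge, the only lower bound in the literature for $d\ge2$ is the classical $\eta_d(\lambda)\ge8$, which follows from $L\le1/4$. The answer, as $\lambda\to0$, has three regimes.

| Dimension | Largest safe step size | Source |
|---|---|---|
| $d=1$ | $\eta_1(\lambda)\sim2/\lambda$ | Meng et al. (2025) |
| $d=2$ | $\eta_2(\lambda)\sim\dfrac{(\ln\ln(1/\lambda))^2}{\lambda\ln(1/\lambda)}$ | Theorem 3 |
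| $d\ge3$ | $\frac1{100}(d\lambda)^{-2/3}\le\eta_d(\lambda)\le C\lambda^{-2/3}$ | Theorems 1 and 2 |

Here $C$ is an absolute constant. The last two regimes differ in whether GD can leave a flat region once it has reached one. On the circle it cannot. In three dimensions it can, but only at a cost in loss, and this cost determines the exponent $2/3$.

## 2 Related work

The closest works are the two by Meng et al. Our counterexample on the circle develops the reflection-symmetric 2-cycle of Meng et al. (2025). In three dimensions we follow the strategy of Meng et al. (2024), which closes a base trajectory with kicks and then applies the implicit function theorem. The difficulty is that long examples are no longer available to deliver the kicks. Positive results for non-separable data in $d\ge2$ include global convergence on the population loss for uniform spherical features (Meng et al., 2025) and local convergence for Gaussian features (Chen and Mazumdar, 2026). We make no distributional assumption.

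On separable data, Wu et al. (2024) control a "gradient potential" by the perceptron argument of Novikoff (1962). We borrow this idea, with $w^*$ as the separator and without a margin assumption. Wu et al. (2025) treat separable data with $\ell_2$ regularization, and name positive results for non-separable data as future work. Crawshaw and Liu (2026) observed that, in the plane, jumping across the low-loss region forces progress along the separator. A similar effect underlies Theorem 3. Dimensions two and three also differ in the length of the unstable phase on separable data (Wen et al., 2026; Musat and Boumal, 2026). In that setting convergence itself is never in question.

Finally, our three-dimensional cycle passes slowly through a period-doubling bifurcation. The resulting delay of the instability is a known phenomenon for slowly varying maps (Baesens, 1991). We prove the estimates we need directly.

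## 3 Global convergence in any dimension

Our guarantee is stated in terms of $\theta:=\operatorname{tr}\nabla^2\mathcal L(w^*)\le d\lambda^*$.

**Theorem 1.** *On any non-separable spherical dataset, in any dimension, GD with $0<\eta\le\frac1{100}\theta^{-2/3}$ converges to $w^*$ from every initialization.*

We first rewrite the dynamics. Let $s(a)=1/(1+e^a)$, and note that

$$s(a-u)\le e^us(a)\qquad\text{for }u\ge0.\tag{1}$$

Choose signs $z_i=\pm x_i$ so that $m_i:=z_i^\top w^*\ge0$. Put $s_i(w)=s(z_i^\top w)$ and $p_i=s(m_i)\le1/2$, and write $\langle f\rangle=\frac\eta n\sum_if_i$. Since $\nabla\mathcal L(w^*)=0$ and $s(-a)=1-s(a)$,

$$\Delta(w):=T(w)-w=\big\langle(s(w)-p)\,z\big\rangle,\qquad\theta=\frac1n\sum_ip_i(1-p_i).\tag{2}$$

Thus the reflected examples push the iterate against a constant drift $-\langle pz\rangle$. Define

$$F(w)=\langle s(w)\rangle,\qquad A(w)=\langle s(w)\,m\rangle,\qquad\Phi(w)=\eta\big(\mathcal L(w)-\mathcal L(w^*)\big),$$

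and let $\tau=F(w^*)$ and $D=A(w^*)$. We call $F$ the *force*. A subscript $t$ denotes evaluation at $w_t$.

**Lemma 1.**

*(a) $\|\Delta\|\le\min\{\eta,F+\tau\}$ and $\Delta^\top w^*=A-D$. Every trajectory is bounded.*

*(b) $A\ge r(F-2\tau e^r)$ for every $r\ge0$.*

*(c) $\tau\le2\eta\theta$ and $D\le\eta\theta\ln(e/\theta)$.*

*(d) If $\tau\le1/4$ and $F_t\le1/4$, then*

$$\Phi_{t+1}\le\Phi_t-\tfrac12\|\Delta_t\|^2,\qquad(F_{t+1}-F_t)^2\le\|\Delta_t\|^2-\|\Delta_{t+1}\|^2.$$

*In particular, if these hypotheses hold for all large $t$, then $w_t\to w^*$.*

*Proof.* (a) The first two claims follow from (2). Convexity gives

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\Phi_t+\|\Delta_t\|^2.\tag{3}$$

As $\Phi$ is coercive and $\|\Delta\|\le\eta$, the distance to $w^*$ decreases outside some ball. Hence trajectories are bounded.

(b) If $m_i\le r$, then $1\le2e^rp_i$. Such examples therefore contribute at most $2\tau e^r$ to $F$.

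(c) Let $q_i=p_i(1-p_i)$. Then $p_i\le2q_i$ and $q_i\le e^{-m_i}$, so $p_im_i=q_i(m_i+m_ie^{-m_i})\le q_i\ln(e/q_i)$. Now apply Jensen's inequality.

(d) We have $\|\Delta_t\|\le1/2$, so (1) gives $F\le1/2$ on the segment $[w_t,w_{t+1}]$. There $\nabla^2\Phi=\langle s(1-s)zz^\top\rangle\preceq\frac12I$, which yields the first inequality. Let $H$ be the average of $\nabla^2\Phi$ over the segment. Then $\Delta_{t+1}=(I-H)\Delta_t$, so $\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\Delta_t^\top H\Delta_t$. By Cauchy–Schwarz, on the segment,

$$(\nabla F^\top\Delta_t)^2=\langle s(1-s)\,z^\top\Delta_t\rangle^2\le F\cdot\Delta_t^\top\nabla^2\Phi\,\Delta_t.$$

Averaging gives $(F_{t+1}-F_t)^2\le\Delta_t^\top H\Delta_t$. For the last claim, the first inequality forces $\Delta_t\to0$, so $w^*$ is the only limit point. ∎

The second inequality in (d) is the key. It says that the force, which bounds the sharpness, can rise only if the iterate loses speed.

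*Proof of Theorem 1.* We may assume $\eta\ge8$, as smaller step sizes are covered by the classical theory. Put $\delta=6\eta\theta$ and $r=\frac13\ln(e/\theta)$. The hypothesis and Lemma 1(c) give

$$\tau\le\tfrac1{50},\qquad2\tau e^r\le\tfrac{4e^{1/3}}{100}<\tfrac1{16},\qquad D\le\tfrac{r\delta}2,\qquad\delta\le\frac{0.006}{\sqrt\eta}.$$

**Step 1: large forces are rare.** Call $t$ *active* if $F_t>1/8$. At active times, Lemma 1(b) gives $A_t\ge rF_t/2$. By Lemma 1(a), $\sum_{t\le N}A_t=DN+O(1)$ as $N\to\infty$. Since $A\ge0$,

$$\sum_{t\le N,\ t\text{ active}}F_t\le\delta N+O(1).\tag{4}$$

In particular, at most $8\delta N+O(1)$ of these times are active.

**Step 2: the average loss is small.** We have $\|\Delta_t\|^2\le2\eta F_t$ at active times and $\|\Delta_t\|^2\le1/16$ otherwise. Summing (3) and using (4),

$$\sum_{t\le N}\Phi_t\le\big(\eta\delta+\tfrac1{32}\big)N+O(1).\tag{5}$$

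**Step 3: repeated sharpening makes the average loss large.** Suppose GD does not converge to $w^*$. By Lemma 1(d), $F_t>1/4$ infinitely often. Consecutive such times $t'<t''$ cut time into blocks $(t',t'']$. Split a block into its maximal final run of $j\ge1$ active times and the $k\ge0$ times before that run.

If $k\ge1$, then $u=t'+k$ is inactive. Lemma 1(d) applies for $t'<t<t''$, so by Cauchy–Schwarz

$$\tfrac18\le F_{t''}-F_u\le\sqrt j\,\|\Delta_u\|.$$

The same lemma shows that $\|\Delta_t\|$ is non-increasing within the block. Hence $\|\Delta_t\|^2\ge1/(64j)$ for $t'<t\le u$. As $\Phi_{u+1}\ge0$, the descent inequality gives $\Phi_t\ge(u-t+1)/(128j)$ for these $t$. The sum of $\Phi_t$ over the block is therefore at least $k^2/(256j)$, which also holds when $k=0$.

Let $N$ be the end of a late block. Summing over blocks, $\sum j\le8\delta N+O(1)$, and so $\sum k\ge N/2$. By Cauchy–Schwarz,

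$$\sum_{t\le N}\Phi_t\ge\frac{(\sum k)^2}{256\sum j}\ge(1-o(1))\frac N{2^{13}\delta}.$$

Comparing with (5) gives $2^{-13}\le\eta\delta^2+\delta/32$. The right side is at most $3.6\cdot10^{-5}+6.7\cdot10^{-5}<2^{-13}$, a contradiction. ∎

**The role of the trace.** The high-dimensional counterexamples of Meng et al. (2025) pad short examples with many new coordinates. This keeps $\lambda^*$ small by spreading the added curvature over many directions, but spreading does not reduce $\theta$.

## 4 A matching counterexample in three dimensions

We call a cycle *stable* if all eigenvalues of the Jacobian of its return map lie strictly inside the unit circle. Such a cycle attracts an open set of initializations.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $d\ge3$ and all sufficiently small $\lambda$, some non-separable spherical dataset in $\mathbb R^d$ has $n\le C/\lambda$, has $\lambda^*\le\lambda$, and gives GD a stable cycle of period $\Theta(1/\lambda)$ at a step size $\eta\le C\lambda^{-2/3}$.*

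*Proof sketch.* The full proof is in Appendix A. Let $\epsilon$ be of order $\lambda^{1/3}$ and $\eta$ of order $\epsilon^{-2}$. One misclassified example drags the iterate, at speed of order $\epsilon$, into a narrow wedge formed by two nearly antipodal examples. After order $\epsilon^{-3}$ steps the wedge becomes too sharp, and the transverse coordinate erupts. This activates further examples, which throw the iterate back to its starting point.

All of this happens essentially in a plane. The third coordinate is huge and almost constant, and it supplies each example with an adjustable intercept. Three light examples correct the derivative of the return map and make the cycle stable. ∎

The cycle thus consists of a long descent and a short spike, repeated forever at a step size only $O(\lambda^{1/3})$ times the local threshold.

## 5 The sharp threshold on the circle

**Theorem 3.** *As $\lambda\to0$,*

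$$\eta_2(\lambda)=(1+o(1))\,\frac{(\ln\ln(1/\lambda))^2}{\lambda\ln(1/\lambda)}.$$

The lower bound rests on the following criterion, proved in Appendix B.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$ and let $M$ be sufficiently large. On any non-separable spherical dataset in $\mathbb R^2$, if $\tau\le e^{-M}$ and $D\le(2-\varepsilon)M^2$, then GD converges to $w^*$ from every initialization.*

Informally, the force is tiny in a half-strip of width about $2M$ that extends outward from $w^*$, and on the circle a tiny force stays small forever. An oscillation must jump over this strip, which takes $F\approx2M$. By Lemma 1(b), this means $A\gtrsim2M^2$. But the time average of $A$ equals $D$.

*Proof of the lower bound in Theorem 3.* Let $\ell=\ln(1/\lambda)$, $\lambda^*\le\lambda$ and $\eta\le(1-\varepsilon)(\ln\ell)^2/(\lambda\ell)$. Define $M$ by $e^{-M}=4(\ln\ell)^2/\ell$, so that $M\sim\ln\ell$. Since $\theta\le2\lambda$, Lemma 1(c) gives $\tau\le e^{-M}$ and $D\le(2-2\varepsilon+o(1))M^2$. Proposition 1 applies for small $\lambda$. ∎

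### 5.1 A matching 2-cycle

*Proof of the upper bound in Theorem 3.* Fix $\varepsilon\in(0,0.1]$, let $N\to\infty$ through the integers, and set

$$\ell=\ln N,\quad M=(1+\varepsilon)\ln\ell,\quad\mu=(1+2\varepsilon)\frac{M^2}\ell,\quad J=\Big\lceil\frac{2(1+\varepsilon)M}\mu\Big\rceil,\quad c=\frac M{\sqrt2\,\ell}.$$

Take $N$ copies of each of $d_\pm=(1,\pm1)/\sqrt2$, one copy of each of $-d_\pm$, and $J$ copies of each of the *steep* examples $(c,\pm\sqrt{1-c^2})$. This dataset is non-separable. Let $\eta=\mu n$ and $K=\mu J=2(1+\varepsilon)M+o(1)$. The diagonal examples contribute

$$\sum_\pm\mu\big[(N+1)s(d_\pm^\top w)-1\big]d_\pm\tag{6}$$

to $\Delta(w)$. By symmetry, $w^*=(R,0)$. At $(\sqrt2\ell,0)$, the sum (6) vanishes and the steep examples push to the right, so $R>\sqrt2\ell$. Hence $n\lambda^*\le1+2Je^{-M}=1+o(1)$.

Now let $w=(x,y)$ range over the rectangle

$$[\sqrt2\ell,\ \sqrt2\ell+K]\times[K/2-1,\ K/2+1].$$

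Here $(N+1)s(d_\pm^\top w)=O(\ell^{(1+\varepsilon)^2/\sqrt2})=O(\ell^{0.9})$. So the diagonal examples contribute $o(1)$ to both $\Delta$ and $\eta\nabla^2\mathcal L$. The steep examples have margins $M\pm(1+\varepsilon)M+O(1)$. They contribute $o(1)$ to $\eta\nabla^2\mathcal L$ and $-K+o(1)$ to the vertical step. Their contribution to the horizontal step is

$$(1+o(1))\,cK=\Big(\frac{1+\varepsilon}{1+2\varepsilon}+o(1)\Big)\sqrt2\,\mu.$$

Write $\Delta=(\Delta^x,\Delta^y)$. Then $\Delta^y+2y$ is negative on the bottom edge and positive on the top edge. On the left edge $(N+1)s(d_-^\top w)\to\infty$, so $\Delta^x>0$. On the right edge the horizontal part of (6) is $-(1-o(1))\sqrt2\mu$, so $\Delta^x<0$.

By the Poincaré–Miranda theorem, $T(x,y)=(x,-y)$ at some point of the rectangle, and symmetry makes this a 2-cycle. At both of its points $0\prec\eta\nabla^2\mathcal L\prec I$, so the cycle is stable.

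Given a small $\lambda$, choose $N=\lceil(1+\varepsilon)/(2\lambda)\rceil$. Then $\lambda^*\le\lambda$, and $\eta=\mu n$ is $1+O(\varepsilon)+o(1)$ times the claimed threshold. ∎

**How many examples does a cycle need?** The planar counterexample of Meng et al. (2025) uses 809 examples, replacing length by multiplicity. Let $n_d(\gamma)$ be the least size of a non-separable spherical dataset in $\mathbb R^d$ on which global convergence fails at some $\eta\le\gamma/\lambda^*$.

**Corollary 1.** *As $\gamma\to0$, we have $\ln n_2(\gamma)\sim\gamma^{-1}\ln^2(1/\gamma)$, while $n_d(\gamma)=\gamma^{-3+o(1)}$ for each fixed $d\ge3$.*

*Proof.* Both constructions have $n=O(1/\lambda)$, which gives the upper bounds. For the lower bounds, some example has $x_i^\top w^*\le0$. Moreover, $\sum_is(x_i^\top w^*)x_i^\top w^*=0$, and $\ln(1+e^{-a})+as(a)$ is even in $a$. With Lemma 1(c), this gives

$$\frac{\ln2}n\le\mathcal L(w^*)=\frac1n\sum_i\big[\ln(1+e^{-m_i})+p_im_i\big]\le4\theta+\theta\ln\frac e\theta.\tag{7}$$

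Failure requires $\lambda^*\le\gamma/8\to0$, so (7) yields $n\ge(1/\lambda^*)^{1-o(1)}$. It also requires $\lambda^*\eta_d(\lambda^*)\le\gamma$. Theorems 1 and 3 now give the claims. ∎

## 6 Beyond the sphere

Section 3 used equality of the norms only to identify $\frac1n\sum_ip_i(1-p_i)$ with the trace. If $\theta$ is defined by this average, the proof needs only $\|x_i\|\le1$. Also $\theta\le\mathcal L(w^*)$, because $s(a)(1-s(a))\le\ln(1+e^{-a})$. This proves the following.

**Corollary 2.** *On any non-separable dataset with $\|x_i\|\le1$, GD with $0<\eta\le\frac1{100}\mathcal L(w^*)^{-2/3}$ converges to $w^*$ from every initialization.*

The safe step size therefore grows without bound as the optimal loss tends to zero, with no dependence on dimension, sample size or margin. This connects the non-separable case to the separable one, where every step size works. By Theorem 2 and (7), the exponent $2/3$ cannot be increased.

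## 7 Conclusion

In fixed dimension, normalized data allow step sizes far beyond the classical bound. All of the locally stable range is safe on the line, and all but a logarithmic factor is safe on the circle. From three dimensions on, the limit is of order $(\lambda^*)^{-2/3}$.

We have not determined the best dependence on $d$ in the last regime, and we give no convergence rates. Our three-dimensional cycle is also finely tuned and involves very large constants. It settles the worst case but does not show how often such cycles occur.

## Appendix A. Proof of the three-dimensional counterexample

In both appendices, $(x_t,y_t)$ denotes the coordinates of a planar iterate $w_t$. In this appendix the vectors $z_i$ are the examples themselves, without reflection.

### A.1 A perturbation lemma

**Lemma 2.** *Let $f_t,g_t$ ($0\le t<N$) be $C^1$ self-maps of a Euclidean space, with compositions $\mathbf f,\mathbf g$. Let $\xi_{t+1}=f_t(\xi_t)$, $L_t=\max\{1,\|f_t'(\xi_t)\|\}$ and $\Gamma\ge\max\{100,N,\prod_tL_t\}$. Suppose that, within distance $1/\Gamma$ of $\xi_t$, the Jacobian $f_t'$ is $\Gamma$-Lipschitz and both $\|g_t-f_t\|$ and $\|g_t'-f_t'\|$ are at most $\Gamma^{-20}$.*

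*If $\|\xi-\xi_0\|\le\Gamma^{-10}$, then the $g$-orbit of $\xi$ stays within $4\Gamma^{-9}$ of $(\xi_t)$, and $\|\mathbf g'(\xi)-\mathbf f'(\xi_0)\|\le\Gamma^{-5}$. Moreover, $\|\mathbf g(\xi_0)-\mathbf f(\xi_0)\|\le\Gamma^{-17}$.*

*Proof.* While the distance $\delta_t$ between the orbits is at most $4\Gamma^{-9}$, we have $\delta_{t+1}\le L_t(1+4\Gamma^{-8})\delta_t+\Gamma^{-20}$. By induction $\delta_t\le2\Gamma(\delta_0+\Gamma^{-19})$, which gives both distance bounds. Corresponding Jacobian factors differ by at most $5\Gamma^{-8}$. Their products thus differ by at most $\Gamma((1+5\Gamma^{-8})^N-1)\le\Gamma^{-5}$. ∎

### A.2 Drifting into a wedge

Let $1/\epsilon$ be a large multiple of 10. All asymptotics refer to $\epsilon\to0$. Put

$$\mu=10\epsilon,\qquad K=10^6\epsilon^{-2},\qquad\omega=\sqrt{1-\epsilon^2},\qquad z_\pm=(\epsilon,\pm\omega),$$

and define on $\mathbb R^2$

$$f(w)=w-\mu e_1+K\sum_\pm s(z_\pm^\top w)z_\pm,\qquad E(w)=K\sum_\pm s(z_\pm^\top w).$$

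Note that $\|f'\|\le\max\{1,E\}\le e^E$.

**Lemma 3.** *For small $\epsilon$, the map $f$ has an orbit $w_0,\dots,w_k$ such that:*

*(i) $w_0=(\epsilon^{-2},0)+o(1)$, $x_k=o(K)$, and $0\le x_t\le2\epsilon^{-2}$ for all $t$;*

*(ii) $Y:=y_k\in[K/10,K]$, and $|y_t|\le Y/8$ for $t<k$;*

*(iii) $\sum_{t\le k-3}E(w_t)\le400\epsilon^{-2}$ and $k\mu\sim\epsilon^{-2}$.*

*Proof.* Write $a=\epsilon x$ and $\bar E=2Ks(a)$. A step changes $a$ by $\epsilon^2(E-10)$.

**The approach.** The axis $y=0$ is invariant. On it $E=\bar E$, and $f'$ is diagonal with vertical entry $1-h$, where $h=2K\omega^2s(a)(1-s(a))$. While $\bar E\le5$, each step moves left by between $5\epsilon$ and $10\epsilon$. It increases both $\ln\bar E$ and $\ln h$ by between $4\epsilon^2$ and $10\epsilon^2$.

Take the axis orbit through the point with $a>0$ and $\ln h=-2\epsilon^2$. Extend it backward, using the intermediate value theorem, until $x$ first reaches $\epsilon^{-2}$, and start time there. Let $t_1=O(\epsilon^{-3})$ be the first time with $\bar E\ge4$. Summing a geometric series gives $\sum_{t<t_1}\bar E_t\le2\epsilon^{-2}$.

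On either side of $h=1$, the $i$-th nearest orbit point has $|\ln h|\ge2i\epsilon^2$. Since $\int_0^\infty-\ln(1-e^{-u})\,du=\pi^2/6$,

$$\prod_{t<t_1}|1-h_t|\ge\prod_{i\ge1}\big(1-e^{-2i\epsilon^2}\big)^2\ge e^{-2/\epsilon^2}.$$

Apply Lemma 2 with $g_t=f_t=f$ and $\Gamma=e^{2/\epsilon^2}$, and raise the initial point to height $\Gamma^{-10}$. The new orbit satisfies

$$\Gamma^{-12}\le|y_{t_1}|=o(1),\qquad\bar E_{t_1}=4+o(1),\qquad\sum_{t<t_1}E_t\le3\epsilon^{-2}.$$

**The eruption.** Let $t_2$ be the first time with $|y|\ge1/\epsilon$. The vertical step points toward the axis and has length

$$\omega K\,\frac{\sinh(\omega|y|)}{\cosh a+\cosh(\omega y)}.\tag{8}$$

Suppose $\bar E\in[3.5,11]$, so that $a=\ln K+O(1)$, and suppose $|y|\le1/\epsilon$. If $\cosh(\omega y)\le\frac1{10}\cosh a$, then $K/\cosh a\ge\bar E$ shows that (8) is at least $\omega^2\frac{3.5}{1.1}|y|\ge3|y|$. Otherwise (8) is at least $K/20\ge3|y|$. In both cases $y$ changes sign and at least doubles in size.

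We show by induction that $\bar E_t\in[3.5,11]$ for $t_1\le t<t_2$. For $a\ge0$ we have $E\ge\bar E$. Also, $E$ exceeds $1/\omega$ times (8) by $2Ks(a+\omega|y|)\le\bar E$. Therefore

$$a_{t+1}-a_t=\epsilon^2(\bar E_t-10)+\chi_t,\qquad0\le\chi_t\le2\epsilon^2|y_{t+1}-y_t|.$$

By the doubling, the terms $\chi_t$ sum to $O(\epsilon)$ as long as $t+1<t_2$. Now $\bar E$ can increase only from a value below 10, and then by a factor at most $e^{10\epsilon^2}$. Since the later of $t_1$ and the last time it was at least 10, it can have shrunk only by a factor $e^{-O(\epsilon)}$. This completes the induction.

It follows that $t_2-t_1\le35\epsilon^{-2}$ and

$$\sum_{t\le t_2-2}E_t\le(3+11\cdot35)\epsilon^{-2}+O(1/\epsilon)\le400\epsilon^{-2}.$$

If $|y_{t_2}|\ge K/10$, take $k=t_2$. Otherwise take $k=t_2+1$. In that case $a_{t_2}=O(\ln K)$ makes (8) equal to $K-O(1)$, so $|y_k|\ge0.8K$. In both cases $|y_k|\le K$. Reflecting if necessary gives (ii).

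Each of the last two steps moves $x$ right by $O(1/\epsilon)$ or left by at most $\mu$, which gives (i). Finally, $k\mu=x_0-x_k+\epsilon\sum_{t<k}E_t\sim\epsilon^{-2}$. ∎

### A.3 Proof of Theorem 2

We first give each planar unit vector $z_i$ a mass $\mu_i$ and an offset $\beta_i$. Consider the following map $g$ on triples $(w,Q,S)\in\mathbb R^2\times\mathbb R\times\mathbb R$:

$$w\mapsto w+\sum_i\mu_is_iz_i,\qquad Q\mapsto Q,\qquad S\mapsto S+\sum_i\mu_is_i\beta_i,\qquad s_i=s(z_i^\top w+\beta_iQ).$$

The table lists the examples, with parameters to be chosen below. It also defines *ideal* maps $f_0,\dots,f_{k+2}$, obtained from $g$ by replacing each $s_i$ with the listed value. A star means that $s_i$ is left unchanged.

| Role | $z_i$ | $\mu_i$ | $\beta_i$ | $t<k$ | $k$ | $k+1$ | $k+2$ |
|---|---|---|---|---|---|---|---|
| drift | $-e_1$ | $\mu$ | $\beta_0$ | 1 | 1 | 1 | 1 |
| wedge | $z_+$ | $K$ | 0 | ∗ | 0 | 1 | 1 |
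| wedge | $z_-$ | $K$ | 0 | ∗ | 1 | 0 | 0 |
| kicks | $u_\pm$ | $K'$ each | $G\,u_\pm^\top e_1$ | 0 | 1 | 0 | 0 |
| corrector | $r_1=(1,-1)/\sqrt2$ | 4 | $\beta_1$ | 0 | ∗ | 0 | 0 |
| corrector | $r_2=(1,1)/\sqrt2$ | 4 | $\beta_2$ | 0 | 0 | ∗ | 0 |
| corrector | $r_3$ | 12 | $\beta_3$ | 0 | 0 | 1 | ∗ |

For $t<k$, the ideal maps act on $w$ as $f$ does. Below, $\approx$ means equality up to $10^{-4}K$.

**Step 1: closing the ideal orbit.** Take the orbit of Lemma 3. We choose points $w_{k+1},w_{k+2}$, a unit vector $r_3$, and numbers $\rho>0$ and $a\in[0,5]$ such that

$$\begin{aligned}
w_{k+2}&=w_0+\mu e_1-Kz_+-12s(a)r_3,\\
w_{k+1}&=w_{k+2}+\mu e_1-Kz_+-2r_2-12r_3,\\
\beta_1&=-r_1^\top w_k,\qquad\beta_2=-r_2^\top w_{k+1},\qquad\beta_3=a-r_3^\top w_{k+2},\\
\rho r_3&=\beta_1r_1+\beta_2r_2,\qquad12|s'(a)|(\rho-\beta_3)=\rho.
\end{aligned}\tag{9}$$

To solve (9), replace the last terms of its first two lines by arbitrary vectors of norm at most 12. Then

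$$w_{k+2}\approx(0,-K),\qquad w_{k+1}\approx(0,-2K),\qquad\rho r_3\approx(K+Y/2,\ K-Y/2).$$

Hence $r_3\in[0.7,1]\times[0.3,0.68]$ and $\rho\ge1.4K$, and $0<\beta_3<\rho/2$ for all $a\in[0,5]$. The left side of the last equation is strictly decreasing in $a$. It exceeds $\rho$ at $a=0$ and is below $\rho$ at $a=5$. Its unique solution therefore depends continuously on the two vectors. Brouwer's theorem, applied to the map sending them to $(12s(a)r_3,12r_3)$, solves (9).

Next let

$$V=w_{k+1}-w_k+\mu e_1-Kz_--2r_1=(\epsilon^{-2},\,-K-Y)+o(K).$$

Put $K'=\lceil\|V\|/2\rceil$, and choose unit vectors $u_\pm$ with $K'(u_++u_-)=V$. Then $u_\pm=V/\|V\|+o(1)$, so $u_\pm^\top e_1\in[10^{-7},10^{-6}]$. Set $G=\epsilon^2Y(K+Y)/2\ge10^4K$, which makes the kick offsets $\approx Y/2$. With $Q=1$, the ideal maps now carry $w_0$ through $w_1,\dots,w_{k+2}$ and back to $w_0$.

Let $\alpha_i$ be the sum of the ideal values of $\mu_is_i$ around this loop. It is $\alpha_0=(k+3)\mu\sim\epsilon^{-2}$ for the drift, $O(K)$ for the wedge and kicks, and $O(1)$ for the correctors. The first identity below holds because the loop closes, and we choose $\beta_0$ to satisfy the second:

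$$\sum_i\alpha_iz_i=0,\qquad\sum_i\alpha_i\beta_i=0.\tag{10}$$

All other offsets are non-negative, and the kicks contribute at least $K^2/25$ to the second sum. Hence $-O(K)\le\beta_0\le-K$.

**Step 2: the ideal maps are accurate.** Along the loop $x_t\ge0$ and $x_t\approx0$, so the drift example has margin at most $-K$. At height $y$, the margins of the wedge, the kicks and the three correctors are $\approx$

$$\pm y,\qquad\frac Y2-y,\qquad\frac{Y-y}{\sqrt2},\qquad\frac{2K+y}{\sqrt2},\qquad(K+y)\,r_3^\top e_2,$$

respectively. The heights satisfy $|y_t|\le Y/8$ for $t<k$, and are then $\approx Y,-2K,-K$. So each entry 0 in the table corresponds to a margin at least $K/50$, and each entry 1 to a margin at most $-K/50$.

Set $\Gamma=e^{401/\epsilon^2}$. All masses and offsets, and the length of the loop, are polynomial in $1/\epsilon$. Within distance $1/\Gamma$ of the $t$-th ideal point, $g$ and $f_t$ therefore differ in $C^1$ by at most $e^{-K/100}\le\Gamma^{-20}$. Lemma 3(iii) gives $\prod_tL_t\le\Gamma$, because the five steps it does not cover contribute a polynomial factor. Thus Lemma 2 applies with $g_t=g$.

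**Step 3: the return map.** Run $k+3$ steps from $(w,Q,0)$ and record $(w_{k+3}-w,\,S_{k+3})$. Call the result $\mathcal F_{\rm id}(w,Q)$ for the ideal maps and $\mathcal F_0(w,Q)$ for $g$. By (10), $\mathcal F_{\rm id}(w_0,1)=0$.

Consider a first-order variation, denoted by dots. As $4|s'(0)|=1$, corrector $j\in\{1,2\}$ replaces the $r_j$-component of $\dot w$ by $-\beta_j\dot Q$. Since $r_1\perp r_2$, we get $\dot w_{k+2}=-\rho\dot Q\,r_3$, whatever $\dot w_k$ is. By (9),

$$\dot w_{k+3}=\big(-\rho+12|s'(a)|(\rho-\beta_3)\big)\dot Q\,r_3=0.$$

If $\dot w_0=0$ and $\dot Q=1$, then $\dot w_k=0$. The quantities $\mu_is_i$ of the three correctors then vary by $-\beta_1$, $-\beta_2$ and $\rho$. Hence

$$\mathcal J:=\mathcal F_{\rm id}'(w_0,1)=\begin{pmatrix}-I&0\\\ast&-\rho(\rho-\beta_3)\end{pmatrix},\qquad\|\ast\|\le\Gamma,\qquad\|\mathcal J^{-1}\|\le2\Gamma.$$

By Lemma 2, $\xi\mapsto\xi-\mathcal J^{-1}\mathcal F_0(\xi)$ is a contraction of the ball of radius $\Gamma^{-10}$ about $(w_0,1)$ into itself. So $\mathcal F_0$ has a zero there. At this zero,

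$$\mathcal F_0'=\begin{pmatrix}\mathsf A-I&\mathsf b\\\mathsf c^\top&\mathsf d\end{pmatrix},\qquad\|\mathsf A\|,\|\mathsf b\|\le\Gamma^{-5},\qquad\|\mathsf c\|\le2\Gamma,\qquad\mathsf d\le-1.$$

In particular, the Schur complement $\sigma:=\mathsf d+\mathsf c^\top(I-\mathsf A)^{-1}\mathsf b$ is negative, and $\mathcal F_0'$ is invertible.

**Step 4: lifting to the sphere.** Fix $\epsilon$ and let $\nu>0$ be small. Take $\mu_i/\mu$ copies, an integer number, of the unit vector

$$\hat z_i=\Big(\sqrt{1-\nu\beta_i^2}\;z_i,\ \sqrt\nu\,\beta_i\Big)\in\mathbb R^3.$$

Let $\eta=\mu n=\sum_i\mu_i$, so that $\eta=\Theta(\epsilon^{-2})$ and $n=\Theta(\epsilon^{-3})$. Write the parameter as $(w,Q/\sqrt\nu)$. In the coordinates $(w,Q)$,

$$T^{k+3}=\mathrm{id}+\operatorname{diag}(1,1,\nu)\,\mathcal F_\nu,$$

where $\mathcal F_\nu$ depends smoothly on $\nu$ near zero and equals $\mathcal F_0$ at $\nu=0$. By the implicit function theorem, the zero persists for small $\nu$. This gives a GD cycle. Its period is exactly $k+3$, since it comes near height $Y$ only once.

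At $\nu=0$, the Jacobian of the return map has the two small eigenvalues of $\mathsf A$ and a simple eigenvalue 1. The latter has left eigenvector $e_3$ and right eigenvector $((I-\mathsf A)^{-1}\mathsf b,\,1)$. It therefore moves to $1+\sigma\nu+O(\nu^2)$, so the cycle is stable for small $\nu>0$.

**Step 5: curvature at the minimizer.** Summing the updates around the cycle shows that a strictly positive combination of the $\hat z_i$ vanishes. They also span $\mathbb R^3$, so the dataset is non-separable.

Consider the test point $w=(1/\epsilon,0)$, $Q=-(1/\epsilon-1)/G$. Its margins $z_i^\top w+\beta_iQ$ equal 1 for the wedge and $u_\pm^\top e_1$ for the kicks. For the correctors they lie in $[1/(2\epsilon),1/\epsilon]$. By (10), the margin of the drift example is at least $-O(K)/\alpha_0=-O(1)$.

For small $\nu$, the lifted test point thus has margin at least $-O(1)$ on the drift example and at least $10^{-8}$ on all others. Take its inner product with the stationarity condition $\sum_i\mu_is(\hat z_i^\top w^*)\hat z_i=0$. This gives

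$$\eta\theta\le\sum_i\mu_is(\hat z_i^\top w^*)=O(\mu).$$

Hence $\lambda^*\le\theta=O(\epsilon^3)$. Choosing $\epsilon$ to be a sufficiently small constant multiple of $\lambda^{1/3}$, up to rounding, proves the theorem for $d=3$.

For $d>3$, add one copy of each of $\pm e_4,\dots,\pm e_d$, and keep $\eta/n=\mu$. The first three coordinates evolve as before. Each new coordinate has a stable fixed point at zero, with multiplier $1-\mu/2$ and curvature $1/(2n)$. All the bounds persist for small $\epsilon$. ∎

## Appendix B. Proof of convergence on the circle

We return to the notation of Section 3. Rotate so that $w^*=(R,0)$ with $R\ge0$, and write $z_i=(c_i,v_i)$ with $c_i\ge0$. Then $m_i=Rc_i$. For a set $S$ of examples, let $F^S=\langle s\mathbf 1_S\rangle$. Put $\kappa=1/100$.

### B.1 A small force stays small

**Lemma 4.** *If $F^{\{v>0\}}(w)>\tau$ and $F^{\{v<0\}}(w)>\tau$, then $\Delta^x(w)>0$.*

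*Proof.* Let $u=w-w^*$, and assume by reflection that $u_2\ge0$. The number $\delta_i=s_i(w)-p_i$ has the sign of $-z_i^\top u$. Since $\langle\delta\mathbf 1_{v>0}\rangle>0$, some example with $v_i>0$ has $\delta_i>0$. This forces $u_1<0$, and hence $\delta_i\ge0$ whenever $v_i\le0$.

Among examples with $v>0$, the quantity $z^\top u=cu_1+\sqrt{1-c^2}\,u_2$ is decreasing in $c$. Let $\bar c>0$ be the least $c_i$ among those with $\delta_i>0$. Then $\delta_i(c_i-\bar c)\ge0$ whenever $v_i>0$. Therefore $\Delta^x=\langle\delta c\rangle\ge\bar c\,\langle\delta\mathbf 1_{v>0}\rangle>0$. ∎

**Lemma 5.** *If $\tau\le\kappa$ and $F(w_0)\le\kappa$, then $w_t\to w^*$.*

*Proof.* Let $P^\pm=\langle s\max\{\pm v,0\}\rangle$ and $b=\langle pv\rangle$, so that $\Delta^y=P^+-P^--b$. Assume by reflection that $b\ge0$, and put $W=\max\{P^+,P^-+b\}$. We prove by induction that

$$\|\Delta_t\|\le2\kappa,\qquad W_t\le8\kappa.$$

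These bounds hold at $t=0$. Since $c+|v|\ge1$, they imply

$$F_t\le\Delta^x_t+\tau+P_t^++P_t^-\le19\kappa<1/4.$$

So $\|\Delta_{t+1}\|\le\|\Delta_t\|$ by Lemma 1(d). For $W$ there are three cases.

- If $\Delta_t^x\ge0$ and $\Delta_t^y\ge0$, then $P^+$ does not increase. By (1), $P^-_{t+1}\le P_t^-e^{\Delta_t^y}\le P_t^-+\Delta_t^y=P_t^+-b$. Thus $W_{t+1}\le W_t$.
- If $\Delta_t^x\ge0$ and $\Delta_t^y<0$, then $P^-$ does not increase, and likewise $P^+_{t+1}\le P_t^++|\Delta_t^y|=P_t^-+b$. Again $W_{t+1}\le W_t$.
- If $\Delta_t^x<0$, then Lemma 4 gives $\min\{P_t^+,P_t^-+b\}\le2\kappa$. Hence $W_t\le4\kappa$ and $W_{t+1}\le e^{2\kappa}W_t\le8\kappa$.

So $F_t<1/4$ for all $t$, and Lemma 1(d) gives convergence. ∎

We need one more observation. Suppose $S$ lies in an arc of $60^\circ$, and that for some $g\ge0$,

$$z_i^\top\big(\Delta_t-\langle s(w_t)z\mathbf 1_S\rangle\big)\ge-g\qquad\text{for all }i\in S.$$

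Then $z_i^\top\Delta_t\ge F_t^S/2-g$ on $S$. If $F_t^S\ge2g$, the force of $S$ does not increase, and otherwise (1) bounds its growth. Hence

$$F^S_{t+1}\le\max\{F_t^S,\ 2ge^g\}.\tag{11}$$

### B.2 Proof of Proposition 1

Suppose some trajectory does not converge to $w^*$. Its set of limit points is non-empty, compact and forward invariant, and $F\ge\kappa$ on it by Lemma 5. Restart GD at a limit point $w_0$ with the largest first coordinate. Then

$$F_t\ge\kappa\quad\text{and}\quad x_t\le x_0\qquad\text{for all }t\ge0.$$

All inequalities below hold for $M$ sufficiently large in terms of $\varepsilon$.

**Step 1: the starting point.** Since $\Delta_0^x\le0$, we have $A_0\le D$. Lemma 1(b) with $r=M-\ln400$ gives $D\ge r(F_0-\kappa/2)$. Therefore

$$F_0\le(2-\varepsilon/2)M,\qquad D\ge2,\qquad R\ge D/\tau\ge e^M.$$

By Lemma 4, after a reflection we may assume $F_0^{\{v>0\}}\le\tau$.

Put $B=M^3$ and $\zeta=B/R\le M^3e^{-M}$. Define the two polar caps

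$$U=\{v>0,\ m\le2B\},\qquad V=\{v<0,\ m\le2B\},$$

on which $c\le2\zeta$. At time zero, the examples outside $U\cup V$ have total force at most $A_0/(2B)\le1/M$.

**Step 2: the upper cap must become active.** Let $\bar w=(R,-B)$. Then $z^\top\bar w=m-Bv$ is at least $B/2$ outside $U$, and at least $-B$ on $U$. As long as $F_t^U\le\kappa/10$,

$$\Delta_t^\top\bar w\ge\tfrac B2(F_t-F_t^U)-BF_t^U-D-B\tau\ge1.$$

The trajectory is bounded, so there is a first time $k\ge1$ with $F_k^U>\kappa/10$. For $t\le k$ we have $(w_t-w_0)^\top\bar w\ge0$, and thus

$$0\le x_0-x_t\le\zeta(y_0-y_t).\tag{12}$$

**Step 3: until then, the force is controlled.** Partition the examples outside $U$ into four sets. Let $S_0=\{v\le-\zeta\}$, which contains $V$, and let $S_1=\{-\zeta<v\le0\}$. Split $\{v>0,\ c>2\zeta\}$ into $S_2$ and $S_3$ according to whether $v\le c$.

By (12), the margins in $S_0$ never fall below their initial values. For $t\le k$, this gives

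$$F_t^{S_0}\le(2-\varepsilon/2)M,\qquad F_t^{S_0\setminus V}\le1/M.$$

An example in $S_1$ has non-negative inner product with those in $S_0\cup S_2\cup S_3$, and inner product at least $-\zeta$ with those in $U$. So (11) with $g=1/2$ gives $F_t^{S_1}\le2$ for $t\le k$.

An example in $S_2$ or $S_3$ can have negative inner product only with those in $S_0$. So (11) with $g=2M$ bounds the force of each of these two sets by $4Me^{2M}$. Altogether,

$$F_{k-1}\le e^{3M}.\tag{13}$$

**Step 4: both caps are nearly active at once.** At time $k-1$, inequality (11) applies to $U$ with $g=F_{k-1}^V+2/M$. Since $F^U$ crosses $\kappa/10$ in this step, $2ge^g>\kappa/10$. Hence $F_{k-1}^V\ge\kappa/50$.

Let $u=w_{k-1}-w^*$. As $\langle p\rangle\le e^{-M}$, some $z_-\in V$ has $s(z_-^\top w_{k-1})/s(z_-^\top w^*)\ge\kappa e^M/50$. By (1),

$$z_-^\top u\le-M+O(1).$$

Similarly, some $z_+\in U$ has $z_+^\top(w_k-w^*)\le-M+O(1)$. Since $z_+^\top\Delta_{k-1}\ge-g$ and $g\le(2-\varepsilon/2)M+2/M$,

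$$z_+^\top u\le(1-\varepsilon/2)M+O(1).$$

So $u'=u-(1-\varepsilon/4)Me_2$ satisfies $z_\pm^\top u'\le-1$. In particular, $z_+$ and $z_-$ are not antipodal.

**Step 5: the examples between the caps exert too much force.** Any example with $m_i\ge M^5$ lies on the arc between $z_-$ and $z_+$. Thus $z_i=\alpha z_++\beta z_-$ with $\alpha,\beta\ge0$. Taking the inner product with $w^*$ gives $\alpha+\beta\ge m_i/(2B)$. Hence $z_i^\top u\le-m_i/(2B)+M$, and

$$s_i(w_{k-1})\ge s\Big(m_i-\frac{m_i}{2B}+M\Big)\ge\tfrac12p_i\,e^{m_i/(2B)-M}\ge p_im_ie^{4M}.$$

The examples with $m_i<M^5$ contribute at most $M^5\tau\le1$ to $D$. It follows that $F_{k-1}\ge(D-1)e^{4M}\ge e^{4M}$, which contradicts (13). ∎
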